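\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Second-order growth rates of multistep Bayesian strategies
against fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the embedded coin-tossing games of Takeuchi, Kumon and Takemura
when the log price is a fractional Brownian motion with Hurst index
$H\ne1/2$. The best growth rate of a prudent strategy that sees only the
moves of the game is $\log2-h$, where $0<h<\log2$ is an entropy rate. We
show that, as $r\to\infty$, the Markovian strategy of order $r$ misses
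this rate by $(1+o(1))(H-1/2)^2/(2r)$, and the block strategy of length
$r$ by $\log r$ times as much. Now fix the beta prior and choose the
Markovian order with hindsight. Almost surely, as the dyadic grid is
refined, the log capital after the $n$ rounds of the game is
$n(\log2-h)-(1+o(1))(H-1/2)^2hn/(2\log n)$. Hence no mixture of these
Markovian strategies has a better second term, and a simple mixture
attains it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a
departure from randomness is measured by the capital that a gambler can
extract from it. For price paths the gambler is called Investor and his
opponent Market. Takeuchi, Kumon and Takemura \cite{tkt1} let Investor
trade whenever the log price has moved by a fixed amount. This embeds a
coin-tossing game in the continuous-time game. A general theory of such
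trading was developed by Vovk \cite{vovk}.

In \cite{tkt2}, Takeuchi, Kumon and Takemura introduced Markovian and
block strategies for the embedded games. For a path of Hurst index $H$
satisfying two regularity conditions, they showed that the first-order
Markovian strategy has growth rate $D(2^{1-1/H}\|1/2)$, where $D$ is the
Kullback divergence. Blocks of length two earn half of this. The
first-order strategy was later used for testing in \cite{ttk}. The
regularity conditions were modelled on fractional Brownian motion, and
Section 5 of \cite{tkt2} asks whether this process satisfies them. It
also asks what higher orders earn, and how to select among strategies in
a game of finite length.

In this paper we determine the limits of raising the order when the log
price is a fractional Brownian motion with $H\ne1/2$. Put $d=H-1/2$. We
show that the growth rates $G_r^M$ of the Markovian strategy of order $r$
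and $G_r^B$ of the block strategy of length $r$ exist almost surely. They
increase to $G=\log2-h$, where $h$ is the entropy rate of a stationary
binary sequence. No prudent strategy based on the moves of the game has a
growth rate above $G$. Our first main result is that, as $r\to\infty$,
\begin{equation}
\label{eq:main1}
G-G^M_r=\frac{d^2+o(1)}{2r},\qquad
G-G^B_r=\frac{d^2\log r}{2r}+\frac{C_H+o(1)}{r}
\end{equation}
with a finite constant $C_H$. In particular no finite order is optimal.

Our second main result concerns the choice of the order. Let $n$ be the
number of rounds played on a fixed time interval with mesh $2^{-k}$, and
let $\cK_n^{M,r}$ be the final capital of the Markovian strategy of order
$r$. If the same beta prior is used for all orders, then almost surely as
$k\to\infty$
\begin{equation}
\label{eq:main2}
\max_{r\ge0}\log\cK_n^{M,r}
=nG-\Big(\frac{d^2h}{2}+o(1)\Big)\frac{n}{\log n}.
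\end{equation}
The maximizing order is asymptotic to $h^{-1}\log n$. Thus no choice of
weights in the Markovian mixture of \cite{tkt2} can reduce the second
term. By contrast, a strategy designed for the given $H$ falls short of
$nG$ by at most a power of $n$ smaller than one.

Several earlier results are close to ours. Das, {\L}ochowski, Matsuda and
Perkowski \cite{dlmp} proved the law of large numbers for the number of
grid crossings, which gives the first regularity condition of
\cite{tkt2}. We borrow two of their devices: averaging over the position
of the grid, and removing the past by a Gaussian change of measure. The
latter goes back to Picard \cite{picard1}; see also Norros and Saksman
\cite{ns}. For real-valued Gaussian sequences the constant $d^2/2$ is
classical. It follows from the Fisher--Hartwig asymptotics of Toeplitz
determinants \cite{widom}, or from the asymptotics of partial
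autocorrelations \cite{inoue}; see \cite{fr} for a discussion in terms of
entropy. Those methods do not apply to the embedded game, which keeps one
bit per round and discards the trading times. The point of
\eqref{eq:main1} is that this coding nevertheless leaves the constant
unchanged. The threshold $h^{-1}\log n$ for the repetition of patterns is
familiar from Ornstein and Weiss \cite{ow}. We know of no earlier
asymptotic formula for the higher-order growth rates against fractional
Brownian motion.

Section \ref{sec:prelim} recalls the strategies and proves a law of large
numbers for patterns of moves. Section \ref{sec:rates} establishes the
growth rates and proves \eqref{eq:main1}. Section \ref{sec:order} applies
them to the choice of the order and proves \eqref{eq:main2}. Section
\ref{sec:disc} discusses the scope of the results. A Gaussian computation
is given in the Appendix.

\section{Preliminaries on embedded games and fractional Brownian motion}
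\label{sec:prelim}

Throughout, $H\in(0,1)$, $d=H-1/2\ne0$ and $\gamma=\min(H,1-H)/4$. The
letter $C$ denotes positive constants that may change from line to line.
We write $x_i^j=x_i\dots x_j$. Entropy and mutual information are denoted
by $\Ent$ and $I$, and we use their standard properties from \cite{ct}.
With a two-sided Brownian motion $W$, let
\[
B_t=\frac1{\Gamma(1+d)}\int_{\mathbb R}
\big((t-u)_+^d-(-u)_+^d\big)\,dW_u .
\]
Market plays $S(t)=S(0)\exp B_t$ on $[0,T]$. By self-similarity, a
different normalization of $B$ only changes $T$.

\subsection{Embedded coin-tossing games and multistep strategies}

Let $\eta_k=2^{-k}$. In the $k$-th game a round ends when $\log S$ has
moved by $\eta_k$ since the end of the previous round. The move $x_i$ is
$1$ for a rise and $0$ for a fall, and $n_k$ is the number of rounds
completed by time $T$. The capital satisfies $\cK_0=1$ and
\[
\cK_i=\cK_{i-1}+M_i(x_i-\rho),\qquad \rho=1/(1+e^{\eta_k}).
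\]
A strategy gives $M_i$ as a function of $x_1^{i-1}$. It is prudent if its
capital can never become negative. By the Appendix of \cite{tkt2},
prudent strategies correspond to probability distributions $Q$ on
sequences of moves, and $\cK_n$ is the likelihood ratio of $Q$ to
Bernoulli trials with parameter $\rho$. Therefore
\begin{equation}
\label{eq:capital}
\log\cK_n=n\log2+\log Q(x_1^n)+O(n\eta_k).
\end{equation}

A predictor of order $r$ is a table of conditional probabilities
$q(\cdot|w)$, $w\in\{0,1\}^r$. Its loss in round $i$ is
$-\log q(x_i|x_{i-r}^{i-1})$, and $x_{i-r}^{i-1}$ is called the context.
Fix $a,b>0$. The Markovian strategy of order $r$ does not bet in the
first $r$ rounds. In round $i>r$ it uses the predictor
\begin{equation}
\label{eq:bayes}
q(1|w)=\frac{m_{w1}+a}{m_{w0}+m_{w1}+a+b},
\end{equation}
where $m_v$ counts the occurrences of the word $v$ in $x_1^{i-1}$. Let
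$\Lambda_r$ be its total loss in rounds $r<i\le n$. Let $\hat\Lambda_r$
be the least total loss of a fixed predictor of order $r$ in these
rounds, which is $(n-r)_+$ times the empirical conditional entropy. Let
$v_r$ be the number of distinct contexts that occur. Stirling's formula,
applied to each context, gives uniformly in $r$ and in the moves
\begin{equation}
\label{eq:markov}
\begin{gathered}
\log\cK_n^{M,r}=(n-r)_+\log2-\Lambda_r+O(n\eta_k),\\
0\le\Lambda_r-\hat\Lambda_r\le Cv_r\log(n+1).
\end{gathered}
\end{equation}

The block strategy of length $r$ uses a Dirichlet prior for successive
disjoint blocks, starting from a given shift. Let $\hat p$ be the
empirical distribution of these blocks. For a fixed length, shift and
prior, Section 3.1 of \cite{tkt2} gives
\begin{equation}
\label{eq:block}
\log\cK_n^{B,r}=n\log2-\frac nr\Ent(\hat p)+O(\log n+n\eta_k).
\end{equation}

\subsection{The stationary sequence of crossings}

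Let $Y=U+B$, where $U$ is independent of $W$. In the \emph{stationary
case} $U$ is uniform on $[0,1)$, and in the \emph{anchored case} $U=0$. A
crossing is a time interval at whose ends $Y$ takes adjacent integer
values, and inside which it takes no integer value. Let
$\dots<\tau_0\le0<\tau_1<\cdots$ be the right ends of the crossings. Put
$x_i=1$ if the $i$-th crossing is upward and $x_i=0$ otherwise. Write
\[
n(t)=\max\{i:\tau_i\le t\},\qquad N(t)=n(t)-n(t-1).
\]
By self-similarity, the moves of the $k$-th game have the law of
$x_1^{n(L_k)}$ in the anchored case, where $L_k=2^{k/H}T$.

Let $\cF_t$ be generated by the fractional part $\{Y_t\}$ and the
increments of $W$ up to time $t$. This is a filtration, and the later
increments of $W$ are independent of $\cF_t$. In the anchored case we
assert and use this only for $t\ge0$. In the stationary case the law of
$(\{Y_t\},W_{t+\cdot}-W_t)$ does not depend on $t$.

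We need two elementary bounds. If $K$ is the $H/2$-H\"older seminorm of
$B$ on $[t-1,t]$, then $N(t)\le1+K^{2/H}$. Since $K$ has Gaussian tails,
\begin{equation}
\label{eq:many}
P(N(t)>u)\le C\exp(-u^H/C).
\end{equation}
Next, given $\cF_s$, the increment $B_{s+1}-B_s$ is Gaussian with a fixed
positive variance. Its absolute value exceeds $2$ with conditional
probability bounded below, and then $[s,s+1]$ contains a crossing.
Comparison with Bernoulli trials gives a constant $C_0$ with
\begin{equation}
\label{eq:few}
P\big([s,s+t]\text{ contains fewer than $t/C_0$ crossings}\mid\cF_s\big)
\le Ce^{-t/C}.
\end{equation}

Let $\theta$ be the left shift on $\{0,1\}^{\mathbb Z}$. In the
stationary case put $c=EN(0)\in(0,\infty)$, and define a probability
measure $\mu$ by
\begin{equation}
\label{eq:palm}
\mu(\Psi)=\frac1{cL}\,E\sum_{i:\,s<\tau_i\le s+L}\Psi(\theta^ix)
\end{equation}
for bounded measurable $\Psi$. By stationarity and additivity this does
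not depend on $s$ or $L$. Letting $L\to\infty$ shows that $\mu$ is shift
invariant. It is symmetric in the letters $0$ and $1$. It also follows
from \eqref{eq:palm} that, in the stationary case,
\begin{equation}
\label{eq:ac}
\mu(\mathcal A)=0\quad\Longrightarrow\quad
P(\theta^jx\in\mathcal A)=0\qquad(j\ge1).
\end{equation}

We write $X$ for a sequence with law $\mu$ and put
\[
h_r=\Ent(X_{r+1}|X_1^r),\qquad h=\lim_r h_r,\qquad\Delta_r=h_r-h .
\]
The sequence $\Delta_r$ is nonincreasing, and
\begin{equation}
\label{eq:excess}
\cI_r:=\sum_{j=0}^{r-1}\Delta_j=\Ent(X_1^r)-rh=I(X_{-\infty}^0;X_1^r).
\end{equation}

\subsection{A law of large numbers for patterns chosen in advance}

Let $\cJ^\nu f(t)=\Gamma(\nu)^{-1}\int_0^t(t-u)^{\nu-1}f(u)\,du$. Suppose
that $\phi\in C^2(\mathbb R)$ vanishes on $(-\infty,0]$, and that $\phi'$
is supported in an interval of length $l$. Then $\psi=\cJ^{1-d}\phi''$
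satisfies
\begin{equation}
\label{eq:cm}
\cJ^{1+d}\psi=\phi,\qquad \|\psi\|_2\le Cl^{2-H}\|\phi''\|_\infty .
\end{equation}
Indeed, for the interval $[0,1]$ we have
$|\psi(t)|\le C(1+t)^{-1-d}\|\phi''\|_\infty$, because $\int\phi''=0$.
The general case follows by translation and scaling. Thus adding $\phi$
to $B$ amounts to a Cameron--Martin shift of $W$, whose Kullback
divergence is $\|\psi\|_2^2/2$.

\begin{lemma}
\label{lem:window}
Let $1\le l\le t$. There is a law $\nu_{t,l}$ on $C[0,l]$, the same for
all $s$ and in both cases, with the following property. Let $\Xi$ be the
Kullback divergence from $\nu_{t,l}$ of the conditional law of
$(Y_{s+t+u}-\lfloor Y_{s+t}\rfloor)_{0\le u\le l}$ given $\cF_s$. Then for
every $p<\infty$
\[
\|\Xi^{1/2}\|_p\le C_p\big(t^{-H}+(l/t)^{1-H}\big).
\]
\end{lemma}

\begin{proof}
For $u>0$ we have $Y_{s+u}-\lfloor Y_s\rfloor=\{Y_s\}+m(u)+R(u)$. Here $m$
is the contribution of $W$ before time $s$, and $R$ is the contribution
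of $W$ after time $s$. The process $R$ is independent of $\cF_s$. The
Gaussian function $m$ is smooth on $(0,\infty)$. By scaling,
$\sup_{[t/2,3t]}|m^{(j)}|$ has $L^p$ norm $C_pt^{H-j}$ for $j=1,2$.

Take a smooth $\chi$ equal to $1$ on $[0,1]$ and supported in $[-1/2,2]$,
and put
\[
\phi(u)=\{Y_s+m(t)\}\,\chi\Big(\frac{u-t}t\Big)
+\big(m(u)-m(t)\big)\,\chi\Big(\frac{u-t}l\Big).
\]
On $[t,t+l]$ the paths $Y_{s+\cdot}$ and $R+\phi$ differ by an integer
constant. Let $\nu_{t,l}$ be the law of
$(R(t+u)-\lfloor R(t)\rfloor)_{0\le u\le l}$. Then
$\Xi\le\|\psi\|_2^2/2$, and it remains to apply \eqref{eq:cm} to each
term of $\phi$.
\end{proof}

A \emph{test of length $\ell$} is a function $F:\{0,1\}^\ell\to[0,1]$,
possibly random. We write
\[
F[i]=F(x_{i-\ell+1}^i),\quad \mu(F)=\sum_w\mu(X_1^\ell=w)F(w),\quad
N_F(t)=\sum_{i:\,t-1<\tau_i\le t}F[i].
\]

\begin{lemma}
\label{lem:lln}
The following hold in both cases, for every $2\le p<\infty$.

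{\rm(a)} If $F$ is an $\cF_s$-measurable test of length $\ell$ and
$t\ge\ell^4$, then
\[
\big\|E(N_F(s+t)|\cF_s)-c\mu(F)\big\|_p\le C_pt^{-\gamma}.
\]

{\rm(b)} Let $g$ be an integer with $\ell^4\le g\le\sqrt L$. For $j\ge1$
let $F_j$ be an $\cF_{(j-g)_+}$-measurable test of length $\ell$. Then
\[
\Big\|\sum_{i=1}^{n(L)}F_{\lceil\tau_i\rceil}[i]
-c\sum_{j=1}^{\lfloor L\rfloor}\mu(F_j)\Big\|_p\le C_pLg^{-\gamma}.
\]
\end{lemma}

\begin{proof}
(a) We may assume that $t$ is large. In $N_F(s+t)$ keep only the terms
whose $\ell$ crossings all lie in the window $[s+t-\sqrt t,s+t]$, and
truncate the sum at $t^\gamma$. Call the result $\bar N_F$. By
\eqref{eq:many} and \eqref{eq:few},
$\|N_F(s+t)-\bar N_F\|_p\le C_p/t$.

For given $F$, the variable $\bar N_F$ is a function of the path in the
window, taken modulo integer constants. Let $\nu$ and $\Xi$ be those of
Lemma \ref{lem:window} for this window. Pinsker's inequality gives
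\[
|E(\bar N_F|\cF_s)-\nu(\bar N_F)|\le t^\gamma\,\Xi^{1/2},
\]
and the right side has $L^p$ norm at most $C_pt^{-\gamma}$. Taking
expectations in the stationary case shows that
$|\nu(\bar N_F)-c\mu(F)|\le Ct^{-\gamma}$ for all nonrandom $F$. This
bound is uniform in $F$, so it also holds for random $F$.

(b) The times up to $g$ and after $\lfloor L\rfloor$ contribute at most
$C_pg$. For $j>g$, the variables $N_{F_j}(j)-E(N_{F_j}(j)|\cF_{j-g})$ are
martingale differences along each residue class modulo $g$. By
Burkholder's inequality their sum has $L^p$ norm at most
$C_p\sqrt{gL}\le C_pLg^{-1/2}$. Apply (a) to the conditional
expectations.
\end{proof}

We say that an event holds \emph{with overwhelming probability} if it
fails with probability $O(L^{-K})$ for every $K$, uniformly in the other
parameters. Polynomially many such events can be intersected. Take
$g=\lfloor\sqrt L\rfloor$ in Lemma \ref{lem:lln}(b). For each
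$\cF_0$-measurable test $F$ of length at most $L^{1/9}$, we obtain with
overwhelming probability
\begin{equation}
\label{eq:lln}
|n(L)-cL|\le L^{1-\gamma/3},\qquad
\Big|\sum_{i=1}^{n(L)}F[i]-cL\mu(F)\Big|\le L^{1-\gamma/3}.
\end{equation}

There is a version for $\mu$. If $F$ is a test of length
$\ell\le m^{1/10}$ determined by $X_{-\infty}^0$, then for every $K$
\begin{equation}
\label{eq:llnmu}
\mu\Big(\Big|\frac1m\sum_{i=1}^mF(X_{i-\ell+1}^i)-\mu(F)\Big|
>m^{-\gamma/4}\Big)\le C_Km^{-K}.
\end{equation}
To see this, call the event $\mathcal A$. By \eqref{eq:palm},
$c\mu(\mathcal A)=\sum_{j\ge0}P(N(0)>j,\ \theta^{-j}x\in\mathcal A)$. For
$j\le\sqrt m$ use \eqref{eq:lln} with $L=m/c$, noting that a shift by $j$
changes the sum by at most $j$. For $j>\sqrt m$ use \eqref{eq:many}. In
particular \eqref{eq:llnmu} shows that $\mu$ is ergodic.

\section{Growth rates of block strategies and Markovian strategies}
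\label{sec:rates}

We first express the growth rates through the entropies of $\mu$. We then
bound $\Delta_r$ from below and $\cI_r$ from above. The two bounds are
close enough to determine the asymptotics of both quantities.

\subsection{Homogeneity and existence of the growth rates}

Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,0]$
and to $1$ on $[1,\infty)$. By \eqref{eq:cm}, adding a multiple of $\phi$
to $B$ gives an equivalent law.

\begin{lemma}
\label{lem:ergodic}
The measure $\mu$ is ergodic for every $\theta^r$, $r\ge1$, and $h>0$.
\end{lemma}

\begin{proof}
Work in the stationary case. With positive probability $Y$ stays in
$(0,1)$ during $[0,1]$. By symmetry, on half of this event the last
integer visited before time $0$ is $0$. The moves of $Y+\phi$ are then
those of $Y$ with a single $1$ inserted after $x_0$. By \eqref{eq:ac},
every invariant set of full $\mu$-measure therefore contains two
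sequences related by this insertion.

Suppose that $\theta^r$ is not ergodic. Then $\theta$ has an eigenvalue
$z\ne1$ with $z^r=1$. Choose a cylinder function $\Psi$ with a nonzero
projection on its eigenspace. By the ergodic theorem, for almost every
$y$ the averages of $z^{-i}\Psi(\theta^iy)$ over $1\le i\le m$ and over
$-m\le i\le-1$ have the same nonzero limit. This property of $y$ is
invariant. The insertion multiplies the first limit by $z^{-1}$ and
preserves the second, which is a contradiction.

Suppose that $h=0$. Then there is a measurable $f$ such that almost every
$y$ satisfies $y_{i+1}=f(y_{-\infty}^i)$ for all $i$. Almost every $y$
also has infinitely many zeros to the right. Two such sequences related
by the insertion have the same past, so they are equal. They are then
eventually all ones, which is again a contradiction.
\end{proof}

By \eqref{eq:lln} and the Borel--Cantelli lemma, almost surely
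$n_k\sim cL_k$, and the frequency of every word in the $k$-th game tends
to its $\mu$-probability. Consider the empirical measures formed along
one residue class modulo $r$. Any limit point is a $\theta^r$-invariant
probability measure bounded by $r\mu$. By Lemma \ref{lem:ergodic} it
equals $\mu$. This is the homogeneity with respect to shifts assumed in
\cite{tkt2}. The growth rates now follow from \eqref{eq:markov} and
\eqref{eq:block}.

We next bound the growth rate of an arbitrary strategy. The
Shannon--McMillan--Breiman theorem \cite{ct} states that
$-m^{-1}\log\mu(X_1^m)\to h$ almost surely. Let $\eps>0$, and let
$\mathcal A_m\subset\{0,1\}^m$ have at most $e^{m(h-\eps)}$ elements. A
union bound over the words of probability at most $e^{-m(h-\eps/2)}$
gives
\begin{equation}
\label{eq:smb}
\mu(X_1^m\in\mathcal A_m\text{ for some }m\ge m_0)\to0
\qquad(m_0\to\infty),
\end{equation}
uniformly in the choice of the sets.

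The same holds for the anchored moves. Indeed, for uniform $U$ the path
$B+U\phi$ has a law equivalent to that of $B$, and it agrees with $Y$
after time $1$. By \eqref{eq:ac}, the law of the anchored moves is thus
absolutely continuous with respect to a mixture, with positive weights,
of the laws of $vX_1X_2\cdots$ over all finite words $v$. Each of these
laws satisfies \eqref{eq:smb}. Now for any distribution $Q$, at most
$e^{m(h-\eps)}$ words of length $m$ have probability above
$e^{-m(h-\eps)}$. Combining this with \eqref{eq:capital}, we have proved
the following proposition.

\begin{proposition}
\label{prop:rates}
Let the log price be a fractional Brownian motion with $H\ne1/2$, and put
$G=\log2-h$. Almost surely, for every $r\ge1$ and every shift of the
blocks,
\[
G_r^M:=\lim_{k\to\infty}\frac{\log\cK_{n_k}^{M,r}}{n_k}=G-\Delta_r,\qquad
G_r^B:=\lim_{k\to\infty}\frac{\log\cK_{n_k}^{B,r}}{n_k}=G-\frac{\cI_r}r.
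\]
For any choice of a prudent strategy in each game and any $\eps>0$, the
probability that $\log\cK_{n_k}>n_k(G+\eps)$ tends to zero.
\end{proposition}

We have also verified the regularity conditions of \cite{tkt2}, so that
$G_1^M=D(2^{1-1/H}\|1/2)$.

\subsection{Lower bound for the loss of a Markovian strategy}

The past before time $0$ acts on the future through a drift. For $t>0$
put
\[
A_t=\frac{\sin\pi d}{\pi}\int_{-\infty}^0\frac{(|u|/t)^d}{t+|u|}\,dW_u,
\qquad V_t=W_t+\int_0^tA_s\,ds .
\]
Let $\cG_t=\sigma(B_s:0\le s\le t)$, $\hat A_t=E(A_t|\cG_t)$ and
$\beta_t=A_t-\hat A_t$. The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:gauss}
{\rm(a)} The process $V$ generates the filtration $(\cG_t)$, and
\[
A_1=-\frac{d(d+1)}{\Gamma(1-d)}\int_{-\infty}^0(1-s)^{-d-2}B_s\,ds .
\]

{\rm(b)} We have $E\beta_t^2=d^2/t$. When $\sqrt t\,\beta_t$ is written as
an integral against $dW$, the part over $[-K,0]$ has $L^2$ norm at most
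$C(K/t)^\gamma$.

{\rm(c)} For small $\eps>0$ there is a function $f$ with
$|f|\le C\eps^{-30}$ such that $Z=\int_0^{e^\eps}f(s)B_s\,ds$ satisfies
$\|Z\|_2\ge1/C$ and
\[
E(A_1-Z)^2\le d^2(1-d^2\eps)+C\eps^2 .
\]
\end{lemma}

Parts (b) and (c) say that extending the observation from $[0,1]$ to
$[0,e^\eps]$ gives information at least $d^2\eps/2-O(\eps^2)$ about
$A_1$. We transfer this statement to $X$ by a coupling.

Work in the stationary case with $L$ large, and define $\eps$ by
$\eps^{40}=L^{-\gamma H/32}$. Let $\Sigma(0)=0$ and
$\Sigma(j)-\Sigma(j-1)=2X_j-1$ for $j\in\mathbb Z$. Put
\[
B^L_s=L^{-H}B_{Ls},\qquad \tilde B_s=L^{-H}\Sigma(\lfloor cLs\rfloor).
\]

\begin{lemma}
\label{lem:coupling}
One can construct $X$ together with $(U,W)$ and a variable $J$ independent
of $(U,W)$, so that the following hold outside an event of probability
$O(\eps^{40})$.

{\rm(i)} $|\tilde B_s-B_s^L|\le\eps^{40}$ for all $|s|\le\eps^{-40}$.

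{\rm(ii)} For $r\le cL(1-\eps^{40})$, the word $X_1^r$ agrees with a
measurable function of $U$, $J$ and $(B_s)_{0\le s\le L}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:lln}(b) and stationarity give
\begin{equation}
\label{eq:clock}
\|n(t)-ct\|_p\le C_p(1+|t|)^{1-\gamma/2}\qquad(t\in\mathbb R).
\end{equation}
Let $m=\lfloor\sqrt L\rfloor$ and let $J$ be uniform on $\{1,\dots,m\}$.
Let $i_0$ be the index of the $J$-th crossing contained in $[0,\infty)$.
Then $i_0-J\in\{0,1\}$ is determined by $Y$. Use \eqref{eq:palm} on
$(0,m/c]$. For $0\le\Psi\le1$ it gives
\[
|E\Psi(\theta^{i_0}x)-\mu(\Psi)|\le\frac{1+E|n(m/c)-m|}{m}
\le CL^{-\gamma/4}.
\]
By maximal coupling we can arrange that $X=\theta^{i_0}x$ outside an
event of this probability. Then
$\Sigma(j)=B(\tau_{i_0+j})-B(\tau_{i_0})$.

Apply \eqref{eq:clock} at integer times and use monotonicity. With
overwhelming probability $|n(t)-ct|\le L^{1-\gamma/4}$ for all
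$|t|\le L^{1+\gamma/8}$. Consequently
\[
|\tau_{i_0+\lfloor cLs\rfloor}-Ls|\le CL^{1-\gamma/4}
\qquad(|s|\le\eps^{-40}).
\]
This gives $\tau_{i_0+r}\le L$, and hence (ii). With overwhelming
probability the $H/2$-H\"older seminorm of $B^L$ on
$[-2\eps^{-40},2\eps^{-40}]$ is at most $\eps^{-40}$. The error in (i) is
then at most $C\eps^{-40}L^{-\gamma H/8}=C\eps^{120}$.
\end{proof}

Given a large $r$, choose $L$ with $r=cL(1-\eps^{40})$, and put
$r'=\lfloor cLe^\eps\rfloor$. Let $A$ and $Z$ be the integrals in Lemma
\ref{lem:gauss}(a) and (c), computed from $B^L$. Let $\tilde A$ and
$\tilde Z$ be the same integrals computed from $\tilde B$, the first one
restricted to $[-\eps^{-40},0]$. Thus $\tilde A$ is a function of
$X_{-\infty}^0$, and $\tilde Z$ is a function of $X_1^{r'}$. The part of
$A$ over $(-\infty,-\eps^{-40})$ has $L^2$ norm $O(\eps^{20})$. Hence
\[
|A-\tilde A|+|Z-\tilde Z|\le C\eps^{10}
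\]
outside an event of probability $O(\eps^{20})$.

Put $[y]=\lfloor y/\eps^2\rfloor$. Let $\langle y\rangle=[y]$ if
$|[y]|\le\eps^{-3}$, and $\langle y\rangle=0$ otherwise. The variables $A$
and $Z$ are Gaussian with variances bounded below. Each of them lies
within $C\eps^{10}$ of $\eps^2\mathbb Z$ with probability $O(\eps^8)$.
Therefore $\langle A\rangle=\langle\tilde A\rangle$ and $[Z]=[\tilde Z]$
outside an event of probability $O(\eps^8)$. The Gaussian tail of $A$
also gives $\Ent([A]-\langle A\rangle)=O(\eps^2)$.

We use three elementary facts about entropy.
\begin{itemize}
\item[1)] Suppose that $(\xi,\zeta)=(\xi',\zeta')$ outside an event
$\mathcal E$, and that $\xi$ and $\xi'$ take at most $M$ values.
Conditioning on $1_{\mathcal E}$ gives
\[
|\Ent(\xi|\zeta)-\Ent(\xi'|\zeta')|
\le\Ent(1_{\mathcal E})+P(\mathcal E)\log M .
\]
\item[2)] If $\xi$ is Gaussian with variance $v$, then Jensen's
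inequality gives $\Ent([\xi])\ge\frac12\log(2\pi ev/\eps^4)$.
\item[3)] If $\xi$ is integer valued, then
$\Ent(\xi)\le\frac12\log\big(2\pi e(E\xi^2+1)\big)$. This follows by
adding an independent uniform variable and comparing with a Gaussian.
\end{itemize}
In both uses of 1) below the error is $O(\eps^2)$.

Given $U$, $J$ and $(B_s)_{0\le s\le L}$, the variable $A$ is Gaussian
with variance $d^2$. By Lemma \ref{lem:coupling}(ii), 1) and 2),
\[
\Ent(\langle\tilde A\rangle\mid X_1^r)
\ge\tfrac12\log(2\pi ed^2/\eps^4)-C\eps^2 .
\]
By 1), 3) and Lemma \ref{lem:gauss}(c),
\begin{align*}
\Ent(\langle\tilde A\rangle\mid X_1^{r'})
&\le\Ent(\langle\tilde A\rangle\mid[\tilde Z])
\le\Ent([A]-[Z])+C\eps^2\\
&\le\tfrac12\log\big(2\pi e(\eps^{-2}\|A-Z\|_2+2)^2\big)+C\eps^2\\
&\le\tfrac12\log(2\pi ed^2/\eps^4)-\tfrac12d^2\eps+C\eps^2 .
\end{align*}
Subtracting, and using \eqref{eq:excess}, we find
\[
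(r'-r)\Delta_r\ge\cI_{r'}-\cI_r
=I(X_{-\infty}^0;X_{r+1}^{r'}\mid X_1^r)\ge\tfrac12d^2\eps-C\eps^2 .
\]
Since $r'-r\le r(\eps+C\eps^2)$, we conclude that
\begin{equation}
\label{eq:lower}
\Delta_r\ge\frac{d^2}{2r}-Cr^{-1-\gamma'},\qquad\gamma'=\gamma H/1280 .
\end{equation}

\subsection{Upper bound for the loss of a block strategy}

We now show that
\begin{equation}
\label{eq:upper}
\cI_r\le\tfrac12d^2\log r+C .
\end{equation}
In the stationary case let $N=N(-1)$ and $dP^*=(N/c)\,dP$. Choose
uniformly one of the $N$ crossings ending in $(-2,-1]$, and renumber the
moves so that it has index zero. By \eqref{eq:palm}, the resulting
sequence $X$ has law $\mu$ under $P^*$. Let $\cF^*$ be generated by
$\cF_{-1}$ and this choice. Then $X_{-\infty}^0$ is $\cF^*$-measurable.
Since $N$ is $\cF_{-1}$-measurable, the conditional law of $Y$ given
$\cF^*$ under $P^*$ equals its conditional law given $\cF_{-1}$ under
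$P$.

Let $r$ be large and $L=C_0r$. Put
\[
\omega=(Y_t)_{0\le t\le1},\qquad V'=(V_t-V_1)_{1\le t\le L}.
\]
By Lemma \ref{lem:gauss}(a), the pair $(\omega,V')$ determines $Y$ on
$[0,L]$. Let $v$ be the word formed by the crossings that follow the
chosen one and begin before time $0$. Its length is at most
$N(-1)+N(0)+1$, so $v$ has finite entropy under $P^*$. Together with
$(\omega,V')$ it determines $X_1^r$, unless $[0,L]$ contains fewer than
$r$ crossings. By \eqref{eq:few} this exception has $P^*$-probability at
most $Ce^{-r/C}$. Thus $\Ent(X_1^r|\omega,V')\le C$ under $P^*$, and
\[
\cI_r\le I_{P^*}(\cF^*;\omega,V')+C .
\]

This mutual information is at most the mean divergence of the conditional
law of $(\omega,V')$ from any fixed law. We choose the law under which
$\omega$ has distribution $\nu_{1,1}$ and, given $\omega$, the path $V'$
has its conditional $P$-law given $\cG_1$. By the chain rule and
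convexity, the divergence is at most $\Xi+E(\Xi'|\cF_{-1})$. Here $\Xi$
is as in Lemma \ref{lem:window}, and $\Xi'$ is the divergence of the law
of $V'$ given $\cF_1$ from its law given $\cG_1$.

We use the likelihood ratio formula of Kailath \cite{kailath}. For a
signal of finite mean energy in independent white noise, it says that the
density with respect to Wiener measure is the Cameron--Martin exponential
with the signal replaced by its causal conditional mean. The two laws of
$V'$ therefore have densities
\[
\exp\Big(\int_1^LA\,dV-\frac12\int_1^LA^2dt\Big),\qquad
\exp\Big(\int_1^L\hat A\,dV-\frac12\int_1^L\hat A^2dt\Big).
\]
The logarithm of their ratio is
$\int_1^L\beta\,dW+\frac12\int_1^L\beta^2dt$. Hence
$\Xi'=\frac12E(\int_1^L\beta_t^2\,dt\mid\cF_1)$. Since $E(N\Xi)<\infty$, we
obtain
\begin{equation}
\label{eq:energy}
\cI_r\le C+\frac1{2c}\int_1^LE(N\beta_t^2)\,dt .
\end{equation}

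For $t\ge4$ put $K=\sqrt t$. Write $\sqrt t\,\beta_t=\beta'+\beta''$,
where $\beta'$ is the part of the Wiener integral over $[-K,0]$. Lemma
\ref{lem:gauss}(b) gives $\|\beta'\|_4\le Ct^{-\gamma/2}$. The variable
$\beta''$ is determined by $\cF_{-K}$ and $(W_s)_{s\ge0}$, and the latter
is independent of $\cF_0$. By Lemma \ref{lem:lln}(a),
\[
E(N\beta''^2)=E\big(E(N|\cF_{-K})\,\beta''^2\big)
=cE\beta''^2+O(t^{-\gamma/2}).
\]
Thus $tE(N\beta_t^2)=cd^2+O(t^{-\gamma/2})$, and \eqref{eq:energy} gives
\eqref{eq:upper}.

It remains to combine the two bounds. By \eqref{eq:lower}, the numbers
$\Delta_r-d^2/(2r)+Cr^{-1-\gamma'}$ are nonnegative. By \eqref{eq:upper}
their partial sums are bounded. Hence $\cI_r-\frac12d^2\log r$ has a
finite limit $C_H$. For $0<s<1$, monotonicity gives
\[
(r-\lfloor sr\rfloor)\Delta_r\le\cI_r-\cI_{\lfloor sr\rfloor}
\longrightarrow\tfrac12d^2\log(1/s).
\]
Letting $s\uparrow1$ yields $\limsup_r r\Delta_r\le d^2/2$. Together with
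\eqref{eq:lower} this proves our first main result.

\begin{proposition}
\label{prop:gap}
Let the log price be a fractional Brownian motion with $H\ne1/2$. Then
$0<G<\log2$, and there is a finite constant $C_H$ such that, as
$r\to\infty$,
\begin{align*}
G_r^M&=G-\frac{(H-1/2)^2+o(1)}{2r},\\
G_r^B&=G-\frac{(H-1/2)^2\log r}{2r}-\frac{C_H+o(1)}r .
\end{align*}
\end{proposition}

\section{Application to the choice of the order}
\label{sec:order}

Proposition \ref{prop:gap} concerns a fixed order in an arbitrarily long
game. We now let the order vary with the game, so that the cost of
learning the predictor has to be included.

Work in the anchored case with $L=L_k$, and write $n=n(L)$ and
$\lambda=\log L$. Fix $0<\eps<1$ and put
\[
r_0=\lfloor\sqrt\lambda\rfloor,\qquad
r_\pm=\lfloor(1\pm\eps)\lambda/h\rfloor,\qquad
g=\lceil\lambda^{4/\gamma}\rceil .
\]
Constants may now depend on $\eps$. Every estimate below holds outside an
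event of probability $O(\lambda^{-2})=O(k^{-2})$. By the Borel--Cantelli
lemma, it therefore holds almost surely in all but finitely many games.
Note that $n\eta_k=O(n^{1-H})$.

\subsection{Capital attained below the critical order}

For $r\le L^{1/10}$ consider the predictor
\[
\bar q_r(\cdot|w)=(1-L^{-1})\,\mu(X_{r+1}=\cdot\mid X_1^r=w)+(2L)^{-1},
\]
with any convention for null contexts. Its loss in one round is at most
$\log2L$, and its mean loss under $\mu$ is at most $h_r+2/L$. By
\eqref{eq:lln}, its total loss is at most
\begin{equation}
\label{eq:oracle}
nh_r+O(\lambda L^{1-\gamma/3}).
\end{equation}
For $r=\lfloor L^{1/10}\rfloor$ we have $\Delta_r=O(L^{-1/10})$. The
prudent strategy given by this predictor thus has log capital at least
$nG-O(n^{1-\gamma/4})$.

For the Bayesian strategy of order $r_-$ we must also count contexts. Fix
a strictly positive predictor, of some order $\ell$, whose mean loss
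under $\mu$ is below $(1+\eps/2)h$. Let $\mathcal T$ be the set of words
of length $r_-$ on which its total loss is at most $(1+\eps)hr_-$. Then
\[
|\mathcal T|\le2^\ell e^{(1+\eps)hr_-}\le2^\ell L^{1-\eps^2}.
\]
By \eqref{eq:llnmu}, the complement of $\mathcal T$ has $\mu$-probability
$O(\lambda^{-3})$. By \eqref{eq:lln}, only $O(n\lambda^{-3})$ rounds have
a context outside $\mathcal T$. Hence $v_{r_-}=O(n\lambda^{-3})$. Since
\eqref{eq:oracle} bounds $\hat\Lambda_r$, it follows from
\eqref{eq:markov} that
\begin{equation}
\label{eq:attained}
\log\cK_n^{M,r_-}\ge nG-n\Delta_{r_-}-O(n\lambda^{-2}).
\end{equation}

\subsection{Bounds for all orders}

A Bayesian strategy updates its table during the game, and so it is not
covered by the bounds for a fixed predictor. We show that recent updates
are rarely used, after which Lemma \ref{lem:lln}(b) applies.

\begin{lemma}
\label{lem:repeat}
For every $K$, uniformly in $j\ge1$,
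$\mu(X_1^m=X_{1-j}^{m-j})\le C_Km^{-K}$.
\end{lemma}

\begin{proof}
On this event $X_1^m$ equals the word $w$ of length $m$ obtained by
repeating $X_{1-j}^0$ periodically. Let $\ell=\lfloor m^{1/10}\rfloor$,
and let $F$ be the indicator of the set of subwords of $w$ of length
$\ell$. There are at most $m$ of them. Since $h>0$, \eqref{eq:smb} gives
$\mu(F)\le1/3$ for large $m$, whatever $w$ is. On the event in question
the average in \eqref{eq:llnmu} is at least $1-\ell/m$. The lemma follows
from \eqref{eq:llnmu}.
\end{proof}

Call round $i$ a \emph{quick repeat} if
$x_{i-r_0}^{i-1}=x_{i-j-r_0}^{i-j-1}$ for some $1\le j\le g^2$. Its
indicator is a test of length $g^2+r_0+1$. By Lemma \ref{lem:repeat} the
$\mu$-mean of this test is $O(\lambda^{-3})$. By \eqref{eq:lln} there are
$O(n\lambda^{-3})$ quick repeats.

By \eqref{eq:many} we may assume that $N(j)\le g$ for
$1\le j\le\lceil L\rceil$. Let $r\ge r_0$, and suppose that round $i>r$
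is not a quick repeat. Then every earlier round with the same context of
length $r$ ended by time $(\lceil\tau_i\rceil-g)_+$. We distinguish three
ranges of $r$.

\medskip
\emph{Orders $r<r_0$.} There are $L^{o(1)}$ words of length at most
$r_0$. By \eqref{eq:lln}, all their frequencies are within
$O(L^{-\gamma/3})$ of their $\mu$-probabilities. The function $t\log t$
is H\"older continuous on $[0,1]$, so
$\Lambda_r\ge\hat\Lambda_r\ge nh_r-O(n\lambda^{-2})$.

\medskip
\emph{Orders $r_0\le r\le r_+$.} Let $q_j$ be the predictor
\eqref{eq:bayes} computed from the moves completed by time $(j-g)_+$.
Define the test
\[
F_j(wy)=\min\{1,\,-\lambda^{-1}\log q_j(y|w)\},\qquad
w\in\{0,1\}^r,\ y\in\{0,1\}.
\]
We have $\lambda F_j(wy)\ge-\log(q_j(y|w)+1/L)$. Nonnegativity of the
Kullback divergence therefore gives
\[
\lambda\mu(F_j)\ge h_r-\log(1+2/L).
\]
In a round $i>r$ that is not a quick repeat, the strategy makes the same
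prediction as $q_{\lceil\tau_i\rceil}$. All losses are nonnegative, so
\[
\Lambda_r\ge\lambda\sum_{i=1}^nF_{\lceil\tau_i\rceil}[i]
-O(n\lambda^{-2}).
\]
In Lemma \ref{lem:lln}(b) we have $g^{-\gamma}\le\lambda^{-4}$. The error
there exceeds $L\lambda^{-3}$ with probability $O(\lambda^{-p})$. Take
$p=3$ and a union bound over the $O(\lambda)$ orders. We again obtain
$\Lambda_r\ge nh_r-O(n\lambda^{-2})$.

The first two ranges give, simultaneously for all $r\le r_+$,
\begin{equation}
\label{eq:small}
\log\cK_n^{M,r}\le nG-n\Delta_r+O(n\lambda^{-2}).
\end{equation}

\medskip
\emph{Orders $r>r_+$.} For $w$ of length $r_+$, let $F_j(wy)$ be the
indicator that $w$ occurs among the first $\min\{2cL,n((j-g)_+)\}$ moves.
There are at most $2cL$ such words. By \eqref{eq:smb} and the choice of
$r_+$, we have $\mu(F_j)=o(1)$ uniformly. Lemma \ref{lem:lln}(b) and the
bound on quick repeats show that, in all but $o(n)$ rounds, the context
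of length $r_+$ has not been the context of an earlier round.

In such a round $i$, every strategy of order $r$ with $r_+<r<i$ meets a
new context and predicts $1$ with probability $a/(a+b)$. The average of
$-\log\frac a{a+b}$ and $-\log\frac b{a+b}$ is at least $\log2$. In any
stretch of rounds, the numbers of ones and zeros differ by at most
$2\sup_{[0,L]}|B|=o(n)$. Hence $\Lambda_r\ge(n-r)_+\log2-o(n)$ uniformly
in $r>r_+$, and
\begin{equation}
\label{eq:large}
\sup_{r>r_+}\log\cK_n^{M,r}\le o(n).
\end{equation}

By Proposition \ref{prop:gap}, $G>0$ and
\[
\Delta_{r_\pm}\sim\frac{d^2h}{2(1\pm\eps)\log n}.
\]
Combine \eqref{eq:attained}, \eqref{eq:small} and \eqref{eq:large}, and
let $\eps\downarrow0$ along a sequence. This proves \eqref{eq:main2}.
Comparing \eqref{eq:main2} with \eqref{eq:small} and \eqref{eq:large}
shows that a maximizing order eventually lies in $(r_-,r_+]$. Finally, the
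capital of a mixture is at most the maximal capital, and at least the
maximal capital times the weight of a maximizing order. We have proved our
second main result.

\begin{proposition}
\label{prop:order}
Let the log price be a fractional Brownian motion with $H\ne1/2$, and let
all Markovian strategies use the same hyperparameters $a,b>0$. The
following hold almost surely as $k\to\infty$, with $n=n_k$.

{\rm(a)} We have
\[
\max_{r\ge0}\log\cK_n^{M,r}
=nG-\Big(\frac{(H-1/2)^2\,h}{2}+o(1)\Big)\frac n{\log n},
\]
and every maximizing order is asymptotic to $h^{-1}\log n$.

{\rm(b)} The right side in {\rm(a)} is an upper bound for the log capital
of every mixture of these strategies, even with weights depending on $k$.
It is attained by any fixed weights $\pi_r>0$, $r\ge1$, for which
$\log(1/\pi_r)$ grows at most polynomially, such as $\pi_r=2^{-r}$.

{\rm(c)} There are prudent strategies, depending only on $H$, $T$ and
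$k$, whose log capital is at least $nG-O(n^{1-\gamma/4})$.
\end{proposition}

\section{Discussions}
\label{sec:disc}

It was shown in \cite{tkt2} that a higher Markovian order never has a
smaller growth rate. Against fractional Brownian motion with $H\ne1/2$
the improvement never ends, but it is slow. To halve the loss per round,
Investor has to double the order, and the Bayesian strategy then needs
roughly the square of the number of rounds. Block strategies of the same
length lose a further factor $\log r$.

The coefficient $(H-1/2)^2/2$ is unchanged when $H$ is replaced by $1-H$,
although the first-order rate $D(2^{1-1/H}\|1/2)$ has no such symmetry.
The coefficient comes entirely from the filtering error in Lemma
\ref{lem:gauss}(b). We have not evaluated $h$ or $C_H$.

The strategies considered here see only the moves of the embedded game.
Our bounds do not cover an Investor who also uses the trading times or
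the path between them. The bound for arbitrary strategies in Proposition
\ref{prop:rates} is proved in probability. Proposition \ref{prop:order}
concerns the Markovian part of the universal strategy of \cite{tkt2}. It
does not treat block lengths growing with $n$, priors depending on the
context, or switching between orders within one game. It would be
interesting to know how small the second term can be for a strategy that
does not depend on $H$.

\appendix
\section{A filtering problem for fractional Brownian motion}

We prove Lemma \ref{lem:gauss}. Representations of this kind and their
analysis in logarithmic time are classical; see Nuzman and Poor \cite{np}
and Picard \cite{picard2}. We give the details because we need
quantitative estimates.

For $u>0$, the substitution $y=(t-s)/s$ gives
\[
\frac{\sin\pi d}\pi\int_0^t(t-s)^d\,\frac{(u/s)^d}{s+u}\,ds=(t+u)^d-u^d.
\]
Hence $B_t=\Gamma(1+d)^{-1}\int_0^t(t-s)^d\,dV_s$ for $t>0$. It follows
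that
\begin{equation}
\label{eq:abel}
\cJ^1B=\cJ^{1+d}V,\qquad\cJ^{1-d}B=\cJ^1V,
\end{equation}
so $B$ and $V$ generate the same filtration. Also
\[
\int_{-\infty}^0(1-s)^{-d-2}\big((s+u)_+^d-u^d\big)\,ds
=-\frac{u^d}{(d+1)(1+u)} .
\]
Together with $\Gamma(1+d)\Gamma(1-d)=\pi d/\sin\pi d$, this proves (a).

Put $\alpha(y)=e^{y/2}A_{e^y}$, and for $g\in L^2(\mathbb R)$ let
\[
\xi(g)=\int_0^\infty s^{-1/2}g(\log s)\,dV_s
=\int g\,dw+\int g(y)\alpha(y)\,dy .
\]
Here $w$ is the white noise obtained from $W$ on $(0,\infty)$ by the
substitution $s=e^y$. The substitution $u=-e^y$ gives an independent
white noise $w'$, and
\[
\alpha(y)=\int\kappa_0(y-y')\,dw'(y'),\qquad
\kappa_0(y)=\frac{\sin\pi d}\pi\,\frac{e^{-dy}}{2\cosh(y/2)} .
\]
The Fourier transform of $\kappa_0$ is
$\hat\kappa_0(\omega)=\sin\pi d/\cos\pi(d+i\omega)$. By the reflection
formula,
\[
1+|\hat\kappa_0(\omega)|^2
=\frac{\cosh^2\pi\omega}{\cosh^2\pi\omega-\sin^2\pi d}
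=\Phi(i\omega)\Phi(-i\omega),
\]
where
\[
\Phi(z)=\frac{\Gamma(\frac12+d+z)\,\Gamma(\frac12-d+z)}
{\Gamma(\frac12+z)^2}.
\]
In particular $\xi(g)$ is well defined, and
$\|g\|_2\le\|\xi(g)\|_2\le C\|g\|_2$.

Stirling's formula gives $\Phi(z)=1+d^2/z+O(|z|^{-2})$ as $|z|\to\infty$
in $\operatorname{Re}z\ge-1/4$. The function $\Phi$ is analytic on
$\operatorname{Re}z\ge0$, and $1/\Phi$ is analytic on
$\operatorname{Re}z\ge-1/4$. By the Paley--Wiener theorem, $\Phi-1$ and
$1-1/\Phi$ are the Laplace transforms of functions $\varphi$ and
$\kappa_1$ supported in $[0,\infty)$, with
\[
\varphi\in L^2,\qquad e^{y/4}\kappa_1(y)\in L^2 .
\]
Let $g_0(y)=\kappa_1(-y)$ and $\beta=\alpha(0)-\xi(g_0)$. Parseval's
identity gives
\[
E\big(\beta\,\xi(g)\big)
=\frac1{2\pi}\int\big(\Phi(i\omega)-1\big)\overline{\hat g(\omega)}\,d\omega
=\int g\varphi .
\]
The variables $\xi(g)$ with $g$ supported in $(-\infty,0]$ generate
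$\cG_1$, and $\beta$ is orthogonal to them. Thus $\beta=\beta_1$. Taking
$g$ supported in $(0,\infty)$ shows that $\varphi(y)=E(\beta\alpha(y))$
for $y>0$. This function is bounded and Lipschitz, because
$\kappa_0,\kappa_0'\in L^2$. Consequently
\[
E\beta^2=E(\beta\alpha(0))=\varphi(0+)
=\lim_{z\to+\infty}z(\Phi(z)-1)=d^2 .
\]

The kernel of $\beta$ against $dw'(y)$ is
$(\kappa_0-\kappa_1*\kappa_0)(-y)$. We have
$e^{\gamma y}\kappa_0\in L^1\cap L^2$ and $e^{\gamma y}\kappa_1\in L^2$.
By Young's inequality,
$e^{\gamma y}(\kappa_0-\kappa_1*\kappa_0)\in L^2$. The part of $\beta$
coming from $W$ on $[-\delta,0]$ corresponds to $y\le\log\delta$, so its
norm is at most $C\delta^\gamma$. Part (b) follows by scaling.

For (c), let $g=g_0+d^21_{[0,\eps]}$. Since
$E\xi(1_{[0,\eps]})^2=\eps+O(\eps^2)$, we have
\[
E(A_1-\xi(g))^2=d^2-2d^2\int_0^\eps\varphi+d^4\eps+O(\eps^2)
=d^2-d^4\eps+O(\eps^2).
\]
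Set $g$ equal to zero on $(-\infty,8\log\eps)$. Then convolve it with a
fixed smooth probability density, rescaled to have support in
$(-\eps^4,0)$. Call the result $g_1$. The first step changes $g$ by
$O(\eps^2)$ in $L^2$, because $e^{y/4}\kappa_1\in L^2$. So does the
second, because $|\hat g(\omega)|\le C/(1+|\omega|)$. Therefore
$Z=\xi(g_1)$ satisfies the required error bound. Since $\kappa_1\ne0$, we
also have $\|Z\|_2\ge\|g_1\|_2\ge1/C$.

The function $g_1$ and its first two derivatives are $O(\eps^{-10})$.
Hence $F(s)=s^{-1/2}g_1(\log s)$ is smooth, is supported in
$[\eps^8/2,e^\eps]$, and satisfies $|F''|\le C\eps^{-30}$. Integrating by
parts twice and using \eqref{eq:abel}, we get
\[
Z=\int F\,dV=\int F''\,\cJ^{1-d}B\,ds=\int_0^{e^\eps}f(u)B_u\,du,
\]
where $f(u)=\Gamma(1-d)^{-1}\int_u^\infty(s-u)^{-d}F''(s)\,ds$. This
function is $O(\eps^{-30})$, which proves (c). \qed

\end{document}
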